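# How Many Layers a Wide Bayesian Neural Network Can Use – an Exact Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed data, the posterior of a deep Bayesian neural network with the standard Gaussian prior converges to that of a Gaussian process as the width grows. Width therefore removes the benefit of depth, but it has been unclear how much depth survives when the sample size $n$ grows too. We answer this question for ReLU networks of any fixed depth and width $m=n^\gamma$, $\gamma>1$, with uniform inputs on the hypercube. Let $k=\lfloor 1/(\gamma-1)\rfloor$. For every training set of polynomial size, the posterior mean is close to a polynomial-size network with only $k$ hidden layers acting on monomials of bounded degree. For classification we prove a matching converse: if $1/(\gamma-1)$ is not an integer and the depth exceeds $k$, the posterior learns a target from polynomially many samples if and only if such a network approximates it. Usable layers are thus removed one at a time, at the widths $\dots,n^{5/4},n^{4/3},n^{3/2},n^2$.

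## 1 Introduction

A deep neural network can learn nonlinear features and compose them. A Gaussian process (GP) with a fixed kernel can do neither. A *Bayesian neural network* (BNN) with the standard Gaussian prior moves from the first kind of model to the second as its width grows (Neal, 1996; Lee et al., 2018; Hron et al., 2020). Aitchison (2020) and Pleiss and Cunningham (2021) concluded that width works against depth.

This leaves a quantitative problem. *Which functions does the exact posterior of a deep BNN of width $m$ learn from $n$ samples?* The solvable models suggest a single transition at $m\approx n$, beyond which the network is a kernel method (see Hanin and Zlokapa, 2024, Section 2.2.1).

We prove that ReLU networks follow a different law. In the table, $\ll$ denotes a gap by a power of $n$, and all networks act on monomials of bounded degree.

| Width | Learnable at any sufficiently large fixed depth |
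|---|---|
| $n^2\ll m$ | networks with no hidden layer |
| $n^{3/2}\ll m\ll n^2$ | networks with one hidden layer |
| $n^{4/3}\ll m\ll n^{3/2}$ | networks with two hidden layers |
| $n^{1+1/(k+1)}\ll m\ll n^{1+1/k}$ | networks with $k$ hidden layers |

### 1.1 Related Work

Hron et al. (2020) and Trevisan (2023) prove convergence to the GP posterior for fixed data. Papagiannouli et al. (2026) obtain feature learning from large deviations, with a likelihood tempered by the width. These results do not describe learnability as $n$ grows.

Li and Sompolinsky (2021) and Hanin and Zlokapa (2023) treat growing $n$ for linear networks. Hanin and Zlokapa (2024) and Hanin and Jiang (2026) treat shaped, nearly linear activations. Pacelli et al. (2023) and Baglioni et al. (2026) use an ansatz for nonlinear networks with $m\asymp n$. Condensation of hidden units in that regime is studied for one hidden layer in *Two-Fluid Kernel Renormalization* (2026). All our results concern the regime $n/m\to0$.

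Two works are closest to ours. Rubin et al. (2025) predict sample complexities of BNNs by comparing the prior costs of several feature-learning patterns. One pattern consists of specialized neurons, like those in our Proposition 9. We also use their observation that the posterior is at most $e^{O(n)}$ times the prior. Their comparison is heuristic and ranges over a list of patterns, whereas our impossibility result covers everything the posterior can do. Vaintrob and Hänni (2026) characterize polynomial learnability under *mean-field* scaling and show that infinite and polynomial width are equivalent there. We treat the standard scaling, where the answer depends on the width exponent.

Our proof uses Gaussian conditioning (as in Bolthausen, 2014) and polynomial approximation of random features (compare Ghorbani et al., 2021; Daniely et al., 2023). It also applies Newton's method to all layers at once, an idea used for parallel evaluation by Danieli et al. (2023) and Lim et al. (2024). The new point is that, under the posterior, one Newton step costs exactly one hidden layer and gains a factor of about $\sqrt{n/m}$.

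### 1.2 Contribution

- We prove a depth reduction for the exact posterior. It holds for every training set and covers the Gaussian, logistic and probit likelihoods. (Theorem 6)
- We characterize the learnable classification targets for every fixed depth and every noncritical width exponent $\gamma>1$. (Theorem 5)
- We give an explicit target with two hidden layers that the posterior classifies correctly below width $n^{3/2}$. Above that width, the posterior mean is asymptotically uncorrelated with it at every depth. (Proposition 8)

## 2 Setting and Notation

Let $\mathcal X=\{\pm1\}^d$ carry the uniform distribution, let $\sigma(z)=\max(z,0)$, and put $\chi_I(x)=\prod_{i\in I}x_i$. We write $\|\cdot\|$ for Euclidean and operator norms.

**Definition 1 (BNN).** The network with $L\ge1$ hidden layers of width $m$ is
$$\phi_0(x)=\Big(1,\frac{x}{\sqrt d}\Big),\qquad \phi_\ell(x)=\Big(1,\frac{\sigma(W_\ell\phi_{\ell-1}(x))}{\sqrt m}\Big),\qquad f_W(x)=W_{L+1}\phi_L(x).$$
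Under the prior, all entries of $W$ are independent standard Gaussians. Given data $(x_i,y_i)_{i\le n}$ in $\mathcal X\times[-1,1]$, the posterior has density proportional to $\prod_i\Lambda(y_i,f_W(x_i))$ with respect to the prior. We assume
$$e^{-C_0(1+z^2)}\le\Lambda(y,z)\le1. \tag{1}$$
The posterior mean of $f_W$ is denoted by $\hat f$.

Throughout, $L$ and $\gamma>1$ are fixed, $d\to\infty$, and
$$m=\lceil n^\gamma\rceil,\qquad \eta=\sqrt{n/m}.$$

**Definition 2 (Circuit).** Let $\chi(x)=(\chi_I(x))_{|I|\le r}$. A *$k$-circuit of degree $r$ and size $S$* is a real function
$$g=A_{k+1}\circ\sigma\circ A_k\circ\dots\circ\sigma\circ A_1\circ\chi,$$
where the $A_j$ are affine maps whose output dimensions and absolute coefficients are at most $S$.

A $0$-circuit is a polynomial. A circuit of degree one is an ordinary ReLU network.

### 2.1 Definition of Learnability

A *target* is a sequence of functions $y=y_d:\mathcal X\to\{\pm1\}$. For classification we use $\Lambda(y,z)=\psi(yz)$, where $\psi$ is nondecreasing and
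$$0<\psi(-\infty)\le\psi(0)<\psi(\infty)=1. \tag{2}$$
Up to a constant factor, this includes the logistic and probit models with any label-flip probability in $(0,1/2)$.

**Definition 3.** A target is *$(L,\gamma)$-learnable* if there are a constant $a$ and sample sizes $d<n\le d^a$ such that
$$\mathbb P\big(y(x)f_W(x)\le0\big)\to0.$$
Here $x,x_1,\dots,x_n$ are independent and uniform, $y_i=y(x_i)$, and $W$ is drawn from the posterior.

**Definition 4.** A target belongs to $\mathcal C_k$ if there are constants $r,b$ and $k$-circuits $g_d$ of degree $r$ and size $d^b$ with $\mathbb P(y(x)g_d(x)\ge1)\to1$. It belongs to $\mathcal C_k^1$ if this holds with $r=1$.

## 3 Characterizing the Learnable Functions

**Theorem 5.** *Suppose $1/(\gamma-1)$ is not an integer, and let $k=\lfloor1/(\gamma-1)\rfloor$. The class of $(L,\gamma)$-learnable targets is*
$$\mathcal C_k\quad\text{if }L>k,\qquad\qquad \mathcal C^1_L\quad\text{if }L\le k.$$

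*Proof.* See Appendix A.6. Necessity rests on Theorem 6 and sufficiency on Proposition 9. ∎

In particular, hidden layers beyond the first $k+1$ do not enlarge the class. This is a consequence of the following structural result, which makes no assumption on how the data were generated.

**Theorem 6 (Depth reduction).** *Fix $L,\gamma,C_0,a$, an integer $k\ge0$, and $\varepsilon,B>0$. There are $r,b,c>0$ such that the following holds for all large $d$, all $d<n\le d^a$, every training set of size $n$, and every likelihood satisfying (1). Put*
$$\mathcal E=n^{1/2+\varepsilon}\eta^{k+1}.$$

1. *Let $x$ be uniform and let $W$ be an independent posterior sample. Then $(x,f_W(x))$ has the law of $(x,\mu+sZ)$, where*
$$\mathbb P\big(|\mu-g(x)|\le\mathcal E\text{ and }s\ge c\big)\ge1-n^{-B}.$$
*Here $g$ is a random $k$-circuit of degree $r$ and size $n^b$, independent of $x$, and $Z$ is a standard Gaussian independent of $(x,g,\mu,s)$.*
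2. *Some $k$-circuit $\bar g$ of degree $r$ and size $n^b$ satisfies $\|\hat f-\bar g\|_{L^2}\le\mathcal E$.*

*Proof.* See Appendix A.4. The main ingredients are Lemmas 11 and 12. ∎

For small $\varepsilon$, the error $\mathcal E$ tends to zero as soon as $\gamma>1+1/(k+1)$.

**Remark 7 (Critical exponents).** For $\gamma=1+1/k$ and $L>k$, the same proofs place the learnable class between $\mathcal C_{k-1}$ and $\mathcal C_k$. We do not determine it exactly.

## 4 Discussion of the Thresholds

### 4.1 Why Each Layer Costs a Factor $\eta$

We first outline the argument informally. In each layer, the likelihood sees the weights only on the span of the $n$ training features. On the orthogonal complement the posterior equals the prior. A test input typically has a component of constant size in that complement, so every hidden neuron beyond the first layer receives independent Gaussian noise. This noise smooths the ReLU.

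A neuron escapes the smoothing only by responding very strongly to some direction. The data can pay $O(n)$ in log-probability, so such responses account for at most about a fraction $\eta$ of the norm of a layer. Each layer is therefore smooth up to a relative error of about $\eta$.

Polynomials predict the relevant state of every layer to accuracy $\eta$, and $k$ Newton steps improve this to $\eta^{k+1}$. The readout multiplies the error by about $\sqrt n$.

### 4.2 Explicit Targets

Parity belongs to $\mathcal C_1^1$. It does not belong to $\mathcal C_0$, because the sign of a polynomial of degree $r$ agrees with it on at most a fraction $1/2+O(r/\sqrt d)$ of the cube (Aspnes et al., 1994). Hence it is learnable for $\gamma<2$ and not for $\gamma>2$.

For the next threshold, let $\nu=\lfloor\frac14\log_2d\rfloor$ and take $\lfloor d/\nu\rfloor$ disjoint blocks of $\nu$ coordinates. The *generalized inner product* is
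$$y(x)=(-1)^{\#\{\text{blocks on which }x\equiv1\}}.$$

**Proposition 8.** *Let $y$ be the generalized inner product.*

1. *If $\gamma<3/2$ and $L\ge2$, then $y$ is $(L,\gamma)$-learnable. This also holds for the plain logistic and probit likelihoods.*
2. *If $\gamma>3/2$, then $\mathbb E_x[y(x)\hat f(x)]\to0$ for every $L$, every likelihood satisfying (1), and all training sets of size $d<n\le d^a$. In particular, $\|y-\hat f\|_{L^2}^2\ge1-o(1)$.*

*Proof.* See Appendix A.7. ∎

The two parts use different losses. By Theorem 5, a separation in classification error at the threshold $1+1/k$ is equivalent to the average-case circuit lower bound $\mathcal C_{k-1}\ne\mathcal C_k$. We do not prove that lower bound for $k\ge2$.

## 5 Connection to Weight Decay

Shifting Gaussian weights by $H$ costs about $\|H\|_F^2$ in log-probability, which is a weight-decay penalty. Positive homogeneity of the ReLU lets one balance such a penalty between layers (Neyshabur et al., 2015; Heiss et al., 2021).

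A small subnetwork with $k$ hidden layers is damped by $m^{-k/2}$ in Definition 1. Spreading the compensation over its $k+1$ weight matrices costs $m^{k/(k+1)}$. The data can pay this when $m\ll n^{1+1/k}$.

**Proposition 9 (Prior mass).** *Fix $k,r,b$ and $0<\delta<1/(k+1)$. Assume $L>k$, or $L=k$ and $r=1$. There is $a_0$ such that, for large $d$ and $m\ge d^{a_0}$, every $k$-circuit $g$ of degree $r$ and size $d^b$ satisfies*
$$\mathbb P_{\rm prior}\Big(\max_x|f_W(x)/T-g(x)|\le\tfrac12\Big)\ge\exp\big(-m^{k/(k+1)+\delta}\big),\qquad T=m^{(k+1)\delta/3}.$$

*Proof.* See Appendix A.5. ∎

Theorem 5 says that, at noncritical exponents, these subnetworks account for everything the posterior learns.

## 6 Conclusion

For a standard Bayesian ReLU network of width $n^\gamma$, the exponent $\gamma$ determines how many layers are available for learning. Every fixed number of layers remains usable at some width much larger than $n$. Conversely, no increase of the fixed depth compensates for excess width. The results are asymptotic and concern uniform inputs on the hypercube. General input distributions, growing depth and the critical exponents remain open.

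## Appendix A. Proofs

Constants $C,c>0$ depend only on fixed parameters, and $d$ is large. Put $\omega=\log n$. We use three standard tools (Vershynin, 2018; O'Donnell, 2014).

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/2}$.
- A subset of a ball of constant radius in $\mathbb R^{O(n)}$ has an $n^{-O(1)}$-net of size $e^{O(n\omega)}$.
- Polynomials of degree $r$ on a hypercube are hypercontractive: $\|P\|_{L^p}\le(p-1)^{r/2}\|P\|_{L^2}$ for $p\ge2$.

Let $\kappa(v)=\mathbb E\,\sigma(Z_1)\sigma(Z_2)$ for centered Gaussians with variances $2$ and covariance $v$. This function is Lipschitz on $[-2,2]$, with $\kappa(2)=1$. It is a power series with nonnegative coefficients, infinitely many of which are positive (Daniely et al., 2016).

Define $K_0=1+x\cdot x'/d$ and $K_\ell=1+\kappa(K_{\ell-1})$. For $\ell\ge1$ it follows that $K_\ell=\sum_ib_{\ell,i}(x\cdot x'/d)^i$ with all $b_{\ell,i}>0$. Expanding the powers gives
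$$K_\ell(x,x')=\sum_I\lambda_{\ell,I}\chi_I(x)\chi_I(x'),\qquad\lambda_{\ell,I}\ge b_{\ell,|I|}\,|I|!\,d^{-|I|}. \tag{3}$$

### A.1 The Posterior at a Test Point

Set $U_0=I_{d+1}$. For $1\le\ell\le L$, let $U_\ell\in\mathbb R^{(m+1)\times n}$ have orthonormal columns whose span contains $\phi_\ell(x_1),\dots,\phi_\ell(x_n)$. Choose it as a measurable function of these vectors. Put $G_\ell=W_\ell U_{\ell-1}$ and $G=(G_1,\dots,G_{L+1})$. By induction, the training features in layer $\ell$, and hence $U_\ell$, are functions of $G_1,\dots,G_\ell$.

Let $\xi_1,\dots,\xi_L\in\mathbb R^m$ and $Z\in\mathbb R$ be standard Gaussian, independent of each other and of $(G,x)$. For $h=(p,t)$ with $t\ge0$, define
$$v_\ell(h)=\Big(1,\frac{\sigma(G_\ell p+\sqrt t\,\xi_\ell)}{\sqrt m}\Big),\qquad\Phi_\ell(h)=\big(U_\ell^\top v_\ell(h),\ \|v_\ell(h)\|^2-\|U_\ell^\top v_\ell(h)\|^2\big).$$
Set $h_0=(\phi_0(x),0)$, $h_\ell=(p_\ell,t_\ell)=\Phi_\ell(h_{\ell-1})$, and
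$$\mu=G_{L+1}p_L,\qquad s=\sqrt{t_L}.$$

**Lemma 10.** *Under the prior, $G$ has independent standard Gaussian entries. The posterior density is a function of $G$ and is at most $e^{3C_0n}$. Under the posterior, $(x,f_W(x))$ has the law of $(x,\mu+sZ)$.*

*Proof.* Conditioning successively on the earlier layers shows that the prior is generated by
$$W_\ell=G_\ell U_{\ell-1}^\top+\widetilde W_\ell(I-U_{\ell-1}U_{\ell-1}^\top),$$
with all $G_\ell,\widetilde W_\ell$ independent and standard Gaussian. The likelihood depends only on $G$, so $\widetilde W$ remains independent and Gaussian under the posterior. Given $G$, $x$ and the earlier layers, the second summand maps $\phi_{\ell-1}(x)$ to a centered Gaussian vector with covariance $\|(I-U_{\ell-1}U_{\ell-1}^\top)\phi_{\ell-1}(x)\|^2I$. This is the recursion above.

Under the prior, $\mathbb E\|\phi_\ell\|^2=1+\frac12\mathbb E\|\phi_{\ell-1}\|^2=2$, so $\mathbb Ef_W(x_i)^2=2$. By (1) and Jensen's inequality, the normalizing constant is at least $e^{-3C_0n}$. ∎

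Call an event for $G$ *typical* if its complement has prior probability $O(e^{-n\omega})$. The complement then has posterior probability at most $e^{-n}$. Typically, for all $\ell\le L$,
$$\|G_\ell\|\le2\sqrt m,\qquad\|G_{L+1}\|\le\omega\sqrt n,\qquad\sup_{\|u\|\le1}\big\|(|G_\ell u|-\omega)_+\big\|\le\omega\sqrt n, \tag{4}$$
where the absolute value and the positive part act coordinatewise. The first two bounds are standard. For fixed $u$, the last norm is 1-Lipschitz in $G_\ell$ and has mean at most $1$. It therefore exceeds $\omega\sqrt n/2$ with probability at most $e^{-cn\omega^2}$. A $1/m$-net gives the third bound.

### A.2 Linearizing a Layer

Fix $c_*>0$ and an integer $k\ge0$, and let
$$\Omega=\{(p,t)\in\mathbb R^n\times\mathbb R:\|p\|\le2,\ c_*\le t\le3\}.$$
The function $\bar\sigma(z,t)=\mathbb E\,\sigma(z+\sqrt tZ)$ has bounded first and second derivatives on $\mathbb R\times[c_*,3]$. For $2\le\ell\le L$, put
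$$\Psi=U_\ell^\top v_\ell,\qquad\bar\Psi(p,t)=U_\ell^\top\Big(1,\frac{\bar\sigma(G_\ell p,t)}{\sqrt m}\Big),\qquad N=\|v_\ell\|^2,\qquad J_\ell=\begin{pmatrix}D\bar\Psi\\DN-2\Psi^\top D\bar\Psi\end{pmatrix}.$$

**Lemma 11.** *Fix $G$ satisfying (4). With probability at least $1-e^{-n}$ over $\xi$, all $\|\xi_\ell\|\le2\sqrt m$ and the following holds. For $2\le\ell\le L$ and all $h,h'\in\Omega$, with $\Delta=\|h'-h\|$, we have $\|J_\ell(h)\|\le C$ and*
$$\|\Phi_\ell(h')-\Phi_\ell(h)-J_\ell(h)(h'-h)\|\le C\omega^2(\eta+\Delta)\Delta+C\eta^{k+1}. \tag{5}$$

*Proof.* The bound on $\xi_\ell$ fails with probability at most $e^{-m/2}$. When it holds, $\Psi,\bar\Psi,N$ are bounded by $C$ and are $C$-Lipschitz on $\Omega$. This bounds $J_\ell$.

Let $w_j$ be the rows of $G_\ell$, and put $\theta_j=(|w_j\cdot(p'-p)|-\omega\Delta)_+$. By (4), $\|\theta\|\le\omega\sqrt n\,\Delta$.

*The mean.* The first-order Taylor remainder of $\bar\sigma(w_j\cdot p,t)$ is at most $C\min(\alpha_j,\alpha_j^2)$, where $\alpha_j=2\omega\Delta+\theta_j$. According to which summand is larger, this minimum is at most $16\omega^2\Delta^2$ or $2\theta_j$. Hence
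$$\|\bar\Psi(h')-\bar\Psi(h)-D\bar\Psi(h)(h'-h)\|\le C(\omega^2\Delta^2+\omega\eta\Delta). \tag{6}$$

*The fluctuation.* Fix $h,h'$ and write $\xi=\xi_\ell$. The variables
$$X_j=\sigma(w_j\cdot p'+\sqrt{t'}\xi_j)-\sigma(w_j\cdot p+\sqrt t\,\xi_j)$$
are independent and satisfy $|X_j|\le\theta_j+(\omega+C|\xi_j|)\Delta$. Let $X_j'$ be $X_j$ clipped at $\pm(\omega+C|\xi_j|)\Delta$. Both $X-X'$ and its mean have norm at most $\|\theta\|$.

The coordinates of $X'-\mathbb EX'$ are independent, with sub-Gaussian norm at most $C\omega\Delta$. The matrix $U_\ell$ does not depend on $\xi$. For each unit $u\in\mathbb R^n$, Hoeffding's inequality thus gives
$$\mathbb P\big(|\langle U_\ell u,(0,X'-\mathbb EX')\rangle|>\omega^2\sqrt n\,\Delta\big)\le2e^{-cn\omega^2}.$$
Take a union bound over a $\frac12$-net of unit vectors and all pairs in an $\eta^{k+1}$-net of $\Omega$. By the Lipschitz bounds, we obtain for all $h,h'\in\Omega$
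$$\|(\Psi-\bar\Psi)(h')-(\Psi-\bar\Psi)(h)\|\le C\omega^2\eta\Delta+C\eta^{k+1}.$$
Together with (6), this proves (5) for the first component of $\Phi_\ell$.

*The second component.* The derivative of $\sigma^2$ is Lipschitz. On $\Omega$, the map $(p,t)\mapsto G_\ell p+\sqrt t\,\xi$ and its first two derivatives have norm at most $C\sqrt m$. Thus $N$ has Taylor remainder $O(\Delta^2)$. Moreover,
$$\|\Psi(h')\|^2-\|\Psi(h)\|^2=2\Psi(h)\cdot(\Psi(h')-\Psi(h))+O(\Delta^2).$$
Inserting the estimate for the first component completes the proof. ∎

### A.3 A Polynomial Starting Point

**Lemma 12.** *Fix $1\le\ell\le L$, $0<\varepsilon<(\gamma-1)/2$ and $B>0$. There are $r,c>0$ and a typical event on which some polynomial map $q_\ell:\mathcal X\to\mathbb R^n$ of degree at most $r$ has the properties below. The event and the map depend only on $G_1,\dots,G_\ell$.*

*(a) $\mathbb E_x\|q_\ell\|^2\le11$, and $\operatorname{Var}_x(u\cdot q_\ell)\le n^{-c}$ for all unit $u$.*

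*(b) With probability at least $1-n^{-B}$ over $(x,\xi)$,*
$$\|q_\ell(x)\|^2\le2-c,\qquad\|p_\ell-q_\ell(x)\|\le n^\varepsilon\eta,\qquad\big|\|p_\ell\|^2+t_\ell-2\big|\le n^\varepsilon\eta.$$

*Proof.* We use induction on $\ell$. Fix an even integer $M\ge4(B+1)/\varepsilon$ and put $B'=B+4\gamma(2M+3)$.

If $\ell>1$, let $q=q_{\ell-1}$ and $c$ be given by the lemma with parameters $\varepsilon/2$ and $B'$. Put $\hat q=q\,\mathbf 1\{\|q\|^2\le2-c\}$. If $\ell=1$, put $q=\hat q=\phi_0$. This map satisfies (a), because $1/d\le n^{-1/a}$.

Condition on $G_1,\dots,G_{\ell-1}$, and let $\tau(x)=2-\|\hat q(x)\|^2$. For a standard Gaussian vector $w$, define
$$F_w(x)=\bar\sigma(w\cdot\hat q(x),\tau(x)).$$
Its moments of every order are bounded uniformly in $x$, and
$$K(x,x'):=\mathbb E_wF_w(x)F_w(x')=\kappa(\hat q(x)\cdot\hat q(x')).$$

*Step 1: the kernel is almost a polynomial.* Let $\Pi_r$ be the orthogonal projection of $L^2(\mathcal X)$ onto polynomials of degree at most $r$. View $K$ as an integral operator, and let $\delta_r$ be the Hilbert–Schmidt norm of $(I-\Pi_r)K(I-\Pi_r)$.

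Put $\rho=\|\mathbb Eq\|^2$ and $Y=q(x)\cdot q(x')-\rho$ for independent $x,x'$. Splitting $q$ into its mean and its centered part, (a) gives $\|Y\|_{L^2}\le Cn^{-c/2}$. Hypercontractivity extends this to every $L^p$.

The number $\rho$ is bounded away from $2$. For $\ell=1$ it equals $1$. For $\ell>1$, we have $\rho+Y\le2-c$ with probability tending to one, while $Y\to0$ in probability.

The Taylor polynomial $Q_i$ of $\kappa$ at $\rho$, of order $i$, therefore has bounded coefficients and satisfies $|\kappa(v)-Q_i(v)|\le C|v-\rho|^{i+1}$ on $[-2,2]$. The event that $\hat q\ne q$ at $x$ or $x'$ has probability at most $2n^{-B'}$. Applying Cauchy–Schwarz on that event gives
$$\|K-Q_i(\rho+Y)\|_{L^2}\le C\big(n^{-c(i+1)/2}+n^{-B'/4}\big).$$
The kernel $Q_i(\rho+Y)$ has degree at most $i\deg q$ in $x$. Taking $i=0$, and then $i$ large, we find constants $c'>0$ and $r$ with
$$\delta_0\le n^{-c'},\qquad\delta_r\le m^{-2M-2}. \tag{7}$$

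*Step 2: good reference matrices.* For a matrix $G^\circ$ of the same shape as $G_\ell$, with rows $w_j$, write
$$F_j=F_{w_j},\qquad D_j=(I-\Pi_r)F_j,\qquad v^\circ=\Big(1,\frac{\sigma(G^\circ\hat q(x)+\sqrt{\tau(x)}\,\xi_\ell)}{\sqrt m}\Big).$$
Let $F^*=\Pi_rF$ if $\ell=1$, and $F^*=F$ otherwise. We claim that for some $c_1>0$, a standard Gaussian $G^\circ$ has the following three properties with probability at least $1/2$.

(i) $\|\sum_ju_jD_j\|_{L^M}\le n^{\varepsilon/4}$ whenever $\|u\|\le1$.

(ii) $\sum_j\|F_j\|_{L^2}^2\le10m$, and $\operatorname{Var}_x(\sum_ju_jF_j)\le mn^{-c_1}$ whenever $\|u\|\le1$.

(iii) With probability at least $1-n^{-B-1}$ over $(x,\xi_\ell)$, we have $|\|v^\circ\|^2-2|\le\eta$ and $\|F^*(x)\|^2/m\le1-c_1$.

For (i), hypercontractivity shows that each $\|D_j\|_{L^p}$ has bounded moments of every order. Expand $\mathbb E_x(\sum_ju_jD_j)^M$ over $M$-tuples of indices. If an index $j$ occurs exactly once, the $x$-expectation of the corresponding product of the $D$'s is $\langle D_j,V\rangle$, with $V$ independent of $w_j$. We then have
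$$\mathbb E\langle D_j,V\rangle^2\le\delta_r\,\mathbb E\|V\|_{L^2}^2\le C\delta_r.$$
By (7), the absolute values of these at most $m^M$ inner products sum to at most $1$, with probability tending to one.

In the remaining tuples, every index that occurs is repeated. Since $\sum_j|u_j|^i\le1$ for $i\ge2$, Hölder's inequality bounds their total contribution by $C\max_j\|D_j\|_{L^M}^M$. With probability tending to one, $\max_j\|D_j\|_{L^M}\le n^{\varepsilon/8}$. This proves (i).

The first part of (ii) holds with probability at least $0.9$ by Markov's inequality. The Gram matrix of the centered $F_j$ has expected squared Frobenius norm at most $Cm+m^2\delta_0^2$. By (7), the second part holds with probability tending to one.

For (iii), fix $x$. Both $\|v^\circ\|^2-1$ and $\|F^*(x)\|^2/m$ are averages of $m$ independent identically distributed variables. The first has mean $1$. For $\ell>1$, the second has mean $\kappa(\|\hat q(x)\|^2)\le\kappa(2-c)<1$. For $\ell=1$, sign symmetry shows that the law of $(\Pi_rF_w)(x)$ does not depend on $x$. By (3), the mean is then
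$$1-\sum_{|I|>r}\lambda_{1,I}\le1-\tfrac12b_{1,r+1}.$$
All summands have bounded moments of every order, and $\eta\sqrt m=\sqrt n$. The Marcinkiewicz–Zygmund inequality therefore makes the failure probability smaller than any fixed power of $1/n$. Fubini's theorem and Markov's inequality give (iii) with probability tending to one.

*Step 3: transfer to $G_\ell$.* Apply Gaussian concentration to the distance from the closed set of matrices satisfying (i)–(iii). Outside prior probability $e^{-n\omega^2/2}$, we can choose such a matrix $G^\circ$, measurably in $G_1,\dots,G_\ell$, with $\|G_\ell-G^\circ\|_F\le\omega\sqrt n$. We also require $\|G_\ell\|\le2\sqrt m$. Define
$$q_\ell(x)=U_\ell^\top\big(1,(\Pi_rF)(x)/\sqrt m\big).$$
Property (a) follows from (ii). For (b), write $v=v_\ell(h_{\ell-1})$ and decompose
$$p_\ell-q_\ell(x)=U_\ell^\top(v-v^\circ)+U_\ell^\top(v^\circ-\mathbb E_{\xi_\ell}v^\circ)+U_\ell^\top\big(0,D(x)/\sqrt m\big).$$

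For the first term,
$$\sqrt m\,\|v-v^\circ\|\le\|G_\ell\|\|p_{\ell-1}-\hat q\|+\|G_\ell-G^\circ\|\|\hat q\|+|\sqrt{t_{\ell-1}}-\sqrt\tau|\,\|\xi_\ell\|.$$
If $\ell=1$, only the middle summand is present. Otherwise $\tau\ge c$ and the induction hypothesis applies. In both cases $\|v-v^\circ\|\le Cn^{\varepsilon/2}\eta$ outside probability $2n^{-B'}$.

For the second term, the coordinates of $v^\circ$ are independent given $x$, with variances at most $2/m$. The norm of this term thus has mean at most $\sqrt2\eta$, and it is $\sqrt{2/m}$-Lipschitz in $\xi_\ell$. It is at most $4\eta$ outside probability $e^{-n}$.

For the third term, apply (i) to each of the $n$ columns of $U_\ell$. By Minkowski's inequality, the Euclidean norm of this term is at most $n^{\varepsilon/4}\eta$ in $L^M$. It exceeds $n^{\varepsilon/2}\eta$ with probability at most $n^{-B-1}$.

These bounds give the second inequality in (b). The third follows from (iii) and $\|p_\ell\|^2+t_\ell=\|v\|^2$. Finally, the bound on the third term and (iii) give
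$$\|q_\ell(x)\|^2\le1+\|F^*(x)\|^2/m+o(1)\le2-c_1/2.\qquad∎$$

### A.4 Proof of Theorem 6

Define the Newton map $\mathcal N(x,z_1,\dots,z_L)=(x,z_1^+,\dots,z_L^+)$ on $[-1,1]^d\times\Omega^L$ by
$$z_1^+=\Phi_1(\phi_0(x),0),\qquad z_\ell^+=\Phi_\ell(z_{\ell-1})+J_\ell(z_{\ell-1})(z^+_{\ell-1}-z_{\ell-1}). \tag{8}$$

**Lemma 13.** *Assume (4) and $\|\xi_\ell\|\le2\sqrt m$ for all $\ell$. Some ReLU network $\widetilde{\mathcal N}$ with one hidden layer reproduces $x$ exactly and approximates $\mathcal N$ uniformly within $\eta^{k+1}$. Its width and coefficients are at most $n^{b_0}$, where $b_0$ depends only on $L,\gamma,k$.*

*Proof.* Each entry of $\Phi_\ell$ or $J_\ell$ is a linear combination of $n^{O(1)}$ products, with coefficients of size $n^{O(1)}$. Each product has at most two factors, taken from
$$\sigma(w_j\cdot p+\sqrt t\,\xi_{\ell,j}),\qquad\partial_z\bar\sigma(w_j\cdot p,t),\qquad\partial_t\bar\sigma(w_j\cdot p,t),\qquad t^{-1/2}.$$
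The recursion (8) is affine in $z_{\ell-1}^+$, so unrolling it multiplies these factors but never composes them. Each coordinate of $\mathcal N$ is thus a sum of $n^{O(1)}$ terms, each a function of only $O(L)$ linear forms of the input. The ranges of these forms, and the supremum and Lipschitz constant of each term, are $n^{O(1)}$.

Extend a term to a periodic Lipschitz function of its $O(L)$ variables. A Fejér mean of order $n^{O(1)}$ approximates it to any prescribed inverse-polynomial accuracy. As the number of variables is bounded, this mean is a sum of $n^{O(1)}$ cosines of affine functions of the input. Replace each cosine by its piecewise linear interpolant with $n^{O(1)}$ knots. Each interpolant is a linear combination of ReLUs. Finally, $x=\sigma(x)-\sigma(-x)$. ∎

**Proof of part 1.** We may assume that $\varepsilon$ is small. Put $\varepsilon'=\varepsilon/(4k+4)$. Apply Lemma 12 to every layer with parameters $\varepsilon'$ and $B+1$, and let $c_*$ be half the smallest resulting $c$. Define
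$$z_\ell^{(0)}=\big(q_\ell(x),\,2-\|q_\ell(x)\|^2\big),\qquad(x,z^{(j)})=\widetilde{\mathcal N}(x,z^{(j-1)}),\quad1\le j\le k.$$
Let $g(x)$ be $G_{L+1}$ applied to the $p$-component of $z_L^{(k)}$. If one of the typical events or the event of Lemma 11 fails, set $g=0$.

The map $z^{(0)}$ is a polynomial of bounded degree. Its coefficients are bounded by Lemma 12(a). Hence $g$ is a $k$-circuit of bounded degree and polynomial size, and it depends only on $(G,\xi)$.

Outside probability $n^{-B}$, all these events and Lemma 12(b) hold. The states $h_1,\dots,h_L$ then lie in $\Omega$, at distance bounded below from its boundary. In particular, $s\ge\sqrt{c_*}$.

Put $e_j=\max_\ell\|h_\ell-z_\ell^{(j)}\|$, so that $e_0\le Cn^{\varepsilon'}\eta$. In (8) we have $z_1^+=h_1$ and
$$h_\ell-z_\ell^+=\big[\Phi_\ell(h_{\ell-1})-\Phi_\ell(z_{\ell-1})-J_\ell(z_{\ell-1})(h_{\ell-1}-z_{\ell-1})\big]+J_\ell(z_{\ell-1})(h_{\ell-1}-z_{\ell-1}^+).$$
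Whenever $z^{(j-1)}\in\Omega^L$, Lemmas 11 and 13 therefore give
$$e_j\le C\omega^2(\eta+e_{j-1})e_{j-1}+C\eta^{k+1}.$$
By induction on $j\le k$, the iterates stay in $\Omega^L$ and satisfy both $e_j\le Cn^{\varepsilon'}\eta$ and $e_j\le(n^{2\varepsilon'}\eta)^{j+1}$. By (4),
$$|\mu-g(x)|\le\omega\sqrt n\,e_k\le\mathcal E/3.$$
Lemma 10 completes the proof. ∎

**Proof of part 2.** By Lemma 12(a) and hypercontractivity, $\|z^{(0)}(x)\|$ has bounded $L^4$-norm. Lemma 13 gives $\|g\|_{L^4}\le Cn^{b_1}$, with an exponent $b_1$ that does not depend on $B$.

The density bound in Lemma 10 and Gaussian concentration show that all posterior moments of $\|G_\ell\|/\sqrt m$ are bounded. Also,
$$\|v_\ell(p,t)\|\le1+m^{-1/2}(\|G_\ell\|+\|\xi_\ell\|)\sqrt{\|p\|^2+t}.$$
It follows that $\mathbb E\mu^4\le Cm^2$. Take $B$ large and apply Cauchy–Schwarz on the exceptional event of part 1. This yields $\mathbb E(\mu-g(x))^2\le\mathcal E^2/4$.

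Since $\hat f(x)=\mathbb E[\mu\mid x]$, Jensen's inequality gives $\|\hat f-\mathbb Eg\|_{L^2}\le\mathcal E/2$. Some average of $n^{O(1)}$ independent copies of $g$ is within $\mathcal E/2$ of $\mathbb Eg$ in $L^2$. That average is again a $k$-circuit of polynomial size. ∎

### A.5 Proof of Proposition 9

Put $\ell_0=L-k$. The exponents in $d^{O(1)}$ below depend only on $L,r,b$.

*Reading off monomials.* We claim that with prior probability at least $1/2$ over the first $\ell_0$ layers, there is a matrix $V$ such that, for all $x$,
$$\|\phi_{\ell_0}(x)\|\le2,\qquad\|V\|_F\le d^{O(1)},\qquad\|V\phi_{\ell_0}(x)-\chi(x)\|\le d^{O(1)}m^{-1/2}. \tag{9}$$
This is immediate if $\ell_0=0$ and $r=1$.

Otherwise, given the preceding layer, $\phi_\ell(x)\cdot\phi_\ell(x')-1$ is an average of $m$ independent sub-exponential variables. Its mean is $\frac\alpha2\kappa(2\rho/\alpha)$, where $\rho$ is the inner product of the two preceding features and $\alpha$ is the product of their norms. This mean is Lipschitz in $(\alpha,\rho)$ for $\alpha$ near $2$. Bernstein's inequality, a union bound over the $4^d$ pairs, and induction on $\ell$ give
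$$\max_{x,x'}|\phi_{\ell_0}(x)\cdot\phi_{\ell_0}(x')-K_{\ell_0}(x,x')|\le Cd/\sqrt m$$
with probability tending to one. By (3), the matrix with rows $V_I=\mathbb E_{x'}[\chi_I(x')\phi_{\ell_0}(x')]/\lambda_{\ell_0,I}$ satisfies (9).

*Inserting the circuit.* Condition on the first $\ell_0$ layers, assume (9), and set
$$R=m^{k/(2k+2)+\delta/3}\le\sqrt m,\qquad T_j=R(R/\sqrt m)^{j-1}.$$
Then $T_1\ge\dots\ge T_{k+1}=T$. Write $A_j(z)=A_j'z+\beta_j$. In layer $\ell_0+j$, reserve one neuron for each output of $A_j$.

We define a shift $H$ that affects only reserved neurons. For $j=1$, add $RA_1'V$ to their weights. For $j>1$, add $RA_j'$ to the weights coming from the reserved neurons of the preceding layer. In both cases, add $T_j\beta_j$ to their biases. For large $a_0$,
$$\|H\|_F^2\le R^2d^{O(1)}\le\tfrac12m^{k/(k+1)+\delta}\le m.$$

Let the last $k+1$ matrices be $W=W^\circ+H$, with $W^\circ$ standard Gaussian. With probability tending to one, their operator norms are at most $4\sqrt m$, so all feature norms are bounded. Each $W_\ell^\circ$ is independent of $\phi_{\ell-1}$. By a union bound, with probability tending to one, all reserved coordinates of $W_\ell^\circ\phi_{\ell-1}(x)$ are $O(d)$ for all $x$.

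Let $T_jz_j$ be the reserved preactivations in layer $\ell_0+j$. Positive homogeneity gives, coordinatewise,
$$z_1=A_1(V\phi_{\ell_0})+O(d/T_1),\qquad z_j=A_j(\sigma(z_{j-1}))+O(d/T_j).$$
Hence $|f_W/T-g|\le d^{O(1)}(m^{-1/2}+T^{-1})\le1/2$ on all of $\mathcal X$, provided $a_0$ is large.

The density of the shifted law with respect to the prior has second moment $e^{\|H\|_F^2}$. By Cauchy–Schwarz, an event of shifted probability at least $1/2$ has prior probability at least $\frac14e^{-\|H\|_F^2}$. Multiplying by the probability of (9) proves the proposition. ∎

### A.6 Proof of Theorem 5

*Sufficiency.* We use the consistency argument of Schwartz (1965). Let $k'=\min(k,L)$ and let $g$ be the approximating $k'$-circuit. Since $k'(\gamma-1)<1$, we can choose $\delta>0$ with $\gamma(k'/(k'+1)+\delta)<1$. Take $n=d^a$ with $a$ a large integer. The event in Proposition 9 then has prior probability $e^{-o(n)}$.

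On this event, each sample with $y_ig(x_i)\ge1$ has likelihood at least $\psi(T/2)=1-o(1)$. Every other sample has likelihood at least $\psi(-\infty)$, and the number of these samples is $o(n)$ in probability. The normalizing constant is therefore $e^{-o(n)}$ in probability.

Fix $\alpha>0$. If $W$ has test error above $\alpha$, its expected likelihood over the data is at most $(1-\alpha(1-\psi(0)))^n$. By Fubini's theorem and Markov's inequality, the unnormalized posterior mass of these $W$ is exponentially small with probability tending to one. Their posterior mass thus tends to zero in probability.

*Necessity for $L>k$.* Since $(k+1)(\gamma-1)>1$, we can apply Theorem 6 with $\mathcal E\to0$. By the independence of $Z$,
$$\mathbb P(yf_W\le0)\ge\mathbb P(y\mu\le2,\ s\ge c)\,\mathbb P(Z\le-2/c).$$
If the left side tends to zero, then $\mathbb P(y\mu\le2)\to0$, and hence $\mathbb P(yg<1)\to0$. The circuit $g$ is independent of $x$. Some realization of it therefore witnesses $y\in\mathcal C_k$.

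*Necessity for $L\le k$.* The bound $s\ge c$ in Theorem 6 implies $\mathbb P(|f_W(x)|<1/d)\to0$. By Lemma 10, the posterior probability that some weight exceeds $n$ in absolute value is at most $Cm^2e^{3C_0n-n^2/2}$. If $y$ is learnable, some realization of $d\,f_W$ therefore witnesses $y\in\mathcal C_L^1$. ∎

### A.7 Proof of Proposition 8

*Part 1.* The indicator that $x\equiv1$ on a block $I$ is $\sigma\big(1+\frac12\sum_{i\in I}(x_i-1)\big)$. A second hidden layer computes $(-1)^j$ from the sum $j$ of these indicators, by piecewise linear interpolation. Thus $y$ is itself a $2$-circuit of degree one and polynomial size. The sufficiency proof applies with $k'=2$. There are no exceptional samples, so the condition $\psi(-\infty)>0$ is not needed.

*Part 2.* We follow the route of Håstad and Goldmann (1991) and use the following bound (Babai et al., 1992; see also Viola and Wigderson, 2008). Let $u_1,\dots,u_\nu$ be complex functions of modulus at most one, where $u_j$ does not depend on the $j$-th coordinate of any block. Then $\nu-1$ applications of Cauchy–Schwarz give
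$$\Big|\mathbb E\Big[y\prod_ju_j\Big]\Big|^{2^{\nu-1}}\le(1-2^{1-\nu})^{\lfloor d/\nu\rfloor}.$$
The correlation is therefore at most $\exp(-\lfloor d/\nu\rfloor/4^{\nu-1})$, which is smaller than every fixed power of $1/d$.

Let $P$ be a real polynomial of degree $r<\nu$. Each of its monomials omits some position $j$ in all blocks. Hence $e^{i\alpha P}$ is a product of the above form for every real $\alpha$.

On an interval $[-S,S]$, the ReLU agrees with a periodic piecewise linear function whose Fourier coefficients have absolute sum $O(S)$. Consequently, every $1$-circuit of bounded degree and polynomial size has correlation $o(1)$ with $y$. For $\gamma>3/2$, Theorem 6 with $k=1$ places $\hat f$ within $o(1)$ of such a circuit in $L^2$. ∎
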